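# Minimax limits to improving working-independence estimators for stepped wedge cluster randomized experiments with bounded residual variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-assisted analysis of covariance (ANCOVA) estimators for stepped wedge cluster randomized experiments ignore the correlation between periods. We determine how much this can cost in the worst case. We consider finite populations without treatment duration effects. The between-cluster residual variance is bounded in each period and arm, and all correlations are unrestricted. Suppose the two arms share the same bound in each period. As the number of clusters grows, no estimator has maximum mean squared error below one quarter of the maximum asymptotic variance of the working-independence estimator. The constant is sharp. The result covers ANCOVA and general weights for a fixed number of periods, under regularity conditions. Without adjustment and with equally weighted clusters, it is uniform over all rollouts and numbers of periods. If the arms have different bounds, the best constant is no longer 4 and lies between 4.23 and $2+2\sqrt2$. For the cell-average effect under a balanced rollout and a common variance bound, we give an explicit unbiased estimator whose asymptotic minimax efficiency is at least 96%.

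## 1 Introduction

In a stepped wedge cluster randomized experiment (SW-CRE), clusters cross from control to treatment at randomized times. Chen and Li (2023) developed finite population inference for this design. They defined a class of weighted average treatment effects and proved a central limit theorem for four ANCOVA estimators. All four are fitted under working independence. The repeated measurements on a cluster therefore enter the standard error, but their correlation is not used to improve the point estimate.

Several methods do use this correlation. Roth and Sant'Anna (2023) found the best linear adjustment for outcomes measured before adoption. Wang, Wang and Li (2024) studied model-robust mixed models and estimating equations. Lyu and Wang (2026) combined several working correlations and proved optimality within their class; they also discuss the semiparametric efficient score of Xia et al. (2025). Chen and Li (2025) compared the efficiency of regression estimators at different levels of aggregation. At particular populations the gains can be large. These results do not say how much the precision that can be *guaranteed* improves when the correlations are unknown. It is not evident that the improvement is bounded, because working independence puts large weights on the first and last clusters to adopt.

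In this article, we bound the residual variance in each period and arm and compare working independence with all other estimators, including biased and nonlinear ones. The results are asymptotic in the number of clusters, under the regimes of Section 2.3.

1. If the arms share the same bound in each period, no estimator improves the worst-case variance by more than a factor of 4. Constrained or response-adaptive selection of the clusters that adopt at each step does not change this limit.
2. The factor 4 is approached by a rollout that treats $1,3,5,\ldots$ new clusters in successive periods.
3. For arbitrary arm-specific bounds, the factor is at most $2+2\sqrt2$, and it can exceed 4.23.
4. For the cell-average effect under a balanced rollout and a common bound, a simple imputation estimator is at least 96% minimax efficient. With many periods, it reduces the worst-case variance of the unadjusted estimator by a factor of about 2.5.

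Our work belongs to the literature on design-based minimax estimation. Bickel and Lehmann (1981) proved that the sample mean is minimax for a finite population with bounded variance. Sudijono, Dobriban and Tchetgen Tchetgen (2026) obtained sharp results for two-arm experiments. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) studied minimax rates under network interference. Basse, Ding and Toulis (2023) found minimax temporal designs for fixed estimators. Closest in spirit is Wiens (2025), who showed that ordinary least squares is minimax among generalized least squares estimators over certain covariance classes. Independence is least favorable in those classes, whereas here working independence is generally not minimax. We know of no earlier universal comparison of these stepped wedge estimators with all estimators.

The constant 4 is that of Hardy's inequality, but applying that inequality to each arm is not enough. An SW-CRE has a growing treated set and a shrinking control set, and populations with uncorrelated arms are too easy to yield the bound (Remark 2). We correlate the arms through pairs of potential outcomes that are never observed together. The comparison then reduces to a two-sided inequality of Hardy type.

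Section 2 sets up the problem. Section 3 gives the lower bounds, Section 4 gives the estimator and the examples, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Notation and Estimands

### 2.1 Assumptions for the rollout

There are $I$ clusters and rollout periods $j=1,\ldots,J$. Cluster $i$ adopts treatment at time $A_i\in\{1,\ldots,J+1\}$, and $Z_{ij}=\mathbb I\{A_i\le j\}$. The clusters with $A_i=a$ form sequence $a$. The numbers of treated clusters, $0=I_0<I_1<\cdots<I_{J+1}=I$, are fixed. Write $e_j=I_j/I$ and $p_a=e_a-e_{a-1}$. We use the assumptions of Chen and Li (2023).

**Assumption 1 (Potential outcomes).** The outcome of individual $k$ in cluster $i$ and period $j$ is $Y_{ijk}(Z_{ij})$, where $Y_{ijk}(0)$ and $Y_{ijk}(1)$ are fixed real numbers. Cluster-period sizes, weights and covariates do not depend on the assignment.

**Assumption 2 (Randomization).** The vector $(A_1,\ldots,A_I)$ is uniform over the assignments with the prescribed counts.

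Our lower bounds also hold for any *sequential rule*. Such a rule respects the counts, but may choose the adopters in period $j$ using covariates, outcomes observed before period $j$, and external randomness. Complete, stratified and covariate-constrained randomization are examples.

### 2.2 Causal estimands and working models

Given weights $w_{ijk}\ge0$, let $w_{ij}=\sum_kw_{ijk}>0$ and $w_j=\sum_iw_{ij}$. Put $\varpi_j=w_j/\sum_lw_l$ and $r_{ij}=Iw_{ij}/w_j$. Let $\overline Y_{ij}(z)$ be the weighted cluster-period mean. The estimand is

$$
\tau=\sum_{j=1}^J\varpi_j\{\overline Y_j(1)-\overline Y_j(0)\},\qquad \overline Y_j(z)=\frac1I\sum_{i=1}^Ir_{ij}\overline Y_{ij}(z).
$$

This class includes the individual-, period- and cell-average effects. The cell-average effect has $r_{ij}=1$ and $\varpi_j=1/J$, and the three coincide when all cluster-period sizes are equal.

Let $\widetilde X_{ijk}$ be a row vector of $d$ covariates, centered at its weighted period mean. Let $\widetilde X_{ij}$ be its weighted cluster-period mean. The population slopes $\gamma_j(z)$ minimize

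$$
\sum_{j,z}e_j^z(1-e_j)^{1-z}\sum_{i,k}w_{ijk}\{Y_{ijk}(z)-\overline Y_j(z)-\widetilde X_{ijk}\gamma_j(z)\}^2
$$

under the restriction of the working model. ANCOVA I uses one slope, ANCOVA II one per period, ANCOVA III one per arm, and ANCOVA IV one per period and arm. The unadjusted estimator sets all slopes to zero. The residuals

$$
U_{ij}(z)=r_{ij}\{\overline Y_{ij}(z)-\overline Y_j(z)-\widetilde X_{ij}\gamma_j(z)\}
$$

sum to zero over $i$.

For fixed $J$ and under their regularity conditions, Theorem 1 of Chen and Li (2023) states that the weighted least squares estimator $\widehat\tau$ is asymptotically normal about $\tau$. Its asymptotic variance is the randomization variance of

$$
L=\frac1I\sum_{i,j}\varpi_j(Z_{ij}-e_j)\left\{\frac{U_{ij}(1)}{e_j}+\frac{U_{ij}(0)}{1-e_j}\right\}.
$$

Without adjustment and with $r_{ij}=1$, we have $\widehat\tau-\tau=L$ exactly.

### 2.3 Minimax risk

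Fix the weights, covariates and working model. Given bounds $\sigma_j(z)\ge0$, not all zero, let $\mathcal P$ contain all populations with

$$
\frac1{I-1}\sum_{i=1}^IU_{ij}(z)^2\le\sigma_j(z)^2,\qquad j=1,\ldots,J,\quad z=0,1.
$$

The normalized minimax risk under Assumption 2 is

$$
R=I\,\inf_{\widetilde\tau}\,\sup_{\mathcal P}\,\mathbb E(\widetilde\tau-\tau)^2 .
$$

The estimator $\widetilde\tau$ may use the bounds and all observed data, including the pre- and post-rollout periods. We let $I\to\infty$ in either of two regimes.

**Regime A.** The working model is unadjusted and $r_{ij}=1$. The number of periods, the rollout, the period weights and the bounds may vary arbitrarily with $I$. One cluster per sequence is allowed.

**Regime B.** Any of the five working models is used, and $J$ and $d$ are fixed. The $p_a$, $r_{ij}$ and $\sigma_j(z)$ are bounded away from zero and infinity. The covariates are bounded, and the eigenvalues of $C_j=w_j^{-1}\sum_{i,k}w_{ijk}\widetilde X_{ijk}'\widetilde X_{ijk}$ are bounded away from zero.

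## 3 Lower bounds for all estimators

### 3.1 The worst case for working independence

**Proposition 1.** *Define*

$$
q_j=\varpi_j\left\{\frac{\sigma_j(1)}{e_j}+\frac{\sigma_j(0)}{1-e_j}\right\},\qquad V=\sum_{j,l=1}^Jq_jq_l\{\min(e_j,e_l)-e_je_l\}.
$$

*Under Assumptions 1 and 2, $\sup_{\mathcal P}I\operatorname{var}(L)=V$ for the unadjusted model. The same holds for ANCOVA I–IV if every $C_j$ is nonsingular and $I>dJ+1$.*

Thus $V/R$ measures how far working independence can be improved in the worst case. In Regime A, $V/I$ is the exact maximum mean squared error of $\widehat\tau$. In Regime B, it is the maximum of its asymptotic variance formula.

### 3.2 Theoretical properties

Let $\rho$ be a measure on $(0,1)$ with $0<B(\rho)<\infty$, where

$$
B(\rho)=\int u(1-u)\,\rho(du),\quad P(t)=\int_{[t,1)}(1-u)^2\rho(du),\quad Q(t)=\int_{(0,t]}u^2\rho(du).
$$

Define

$$
D(\rho)=\sum_{j=1}^J\varpi_j\left\{\sigma_j(1)\sqrt{P(e_j)}+\sigma_j(0)\sqrt{Q(e_j)}\right\},\qquad \Lambda=\sup_\rho\frac{D(\rho)^2}{B(\rho)}.
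$$

The constant $\Lambda$ is positive. It is finite because

$$
P(t)\le B(\rho)\frac{1-t}{t},\qquad Q(t)\le B(\rho)\frac{t}{1-t}.\tag{1}
$$

**Theorem 1.** *Suppose Assumption 1 holds, treatment is assigned by any sequential rule, and $I\to\infty$ in Regime A or B. For any estimators $\widetilde\tau$ and any nondecreasing loss $\ell\ge0$,*

$$
\liminf_{I\to\infty}\ \sup_{\mathcal P}\ \mathbb E\,\ell\!\left(\sqrt{I/\Lambda}\,|\widetilde\tau-\tau|\right)\ge\mathbb E\,\ell(|\zeta|),\qquad \zeta\sim\mathcal N(0,1).
$$

*In particular, $R\ge\{1-o(1)\}\Lambda$.*

To interpret $\rho$, order the clusters by adoption time and cut the list at a fraction $u$. Give each cluster a latent factor that affects its treated outcomes when $e_j\le u$ and its control outcomes when $e_j\ge u$. Clusters before the cut reveal this factor only under treatment, and clusters after the cut reveal it only under control. For that factor, the stepped wedge is therefore no more informative than a parallel trial with allocation $u:(1-u)$. The measure $\rho$ combines such trials.

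**Theorem 2.** *For every rollout and all period weights, the following hold.*

*(a) If $\sigma_j(1)=\sigma_j(0)$ for every $j$, then $V\le4\Lambda$.*

*(b) For arbitrary bounds, $V\le(2+2\sqrt2)\Lambda$.*

*Hence, under Assumptions 1 and 2 and in Regime A or B, $\limsup V/R$ is at most $4$ in case (a) and at most $2+2\sqrt2$ in case (b).*

In case (a), no analysis can asymptotically do better than halve the worst-case standard error of working independence. The statement concerns the class defined by the working model's own residual variances. Better covariates can still reduce those variances. Theorem 1 covers bounded losses, so the conclusion does not rest on rare large errors.

**Remark 1.** Suppose $\sigma_j(z)=\sigma$ throughout. Appendix C shows that $V\ge3\sigma^2$ for every rollout. In Regime A, no choice of rollout, number of periods and estimator can therefore bring the maximum mean squared error below $\{3/4-o(1)\}\sigma^2/I$.

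## 4 Attainable improvements

This section uses Assumptions 1 and 2, with $r_{ij}=1$ and no covariate adjustment.

### 4.1 A nearest-sequence estimator

Let $\overline y_j^{\,a}$ be the average observed cluster-period mean of sequence $a$ in period $j$. We impute the missing treated outcomes from the sequence that has just adopted. We impute the missing control outcomes from the sequence that will adopt next. This gives

$$
\widehat\mu_j(1)=\sum_{a\le j}p_a\overline y_j^{\,a}+(1-e_j)\overline y_j^{\,j},\qquad
\widehat\mu_j(0)=\sum_{a>j}p_a\overline y_j^{\,a}+e_j\overline y_j^{\,j+1},
$$

and $\widehat\tau_{\rm NS}=\sum_j\varpi_j\{\widehat\mu_j(1)-\widehat\mu_j(0)\}$.

**Proposition 2.** *The estimator $\widehat\tau_{\rm NS}$ is unbiased. For each $z$ and every population, $\widehat\mu_1(z),\ldots,\widehat\mu_J(z)$ are uncorrelated. Moreover,*

$$
R\le\sup_{\mathcal P}I\operatorname{var}(\widehat\tau_{\rm NS})\le\left(\sqrt{H_1}+\sqrt{H_0}\right)^2,
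$$

*where*

$$
H_1=\sum_j\varpi_j^2\sigma_j(1)^2\frac{(1-e_j)(1-e_{j-1})}{p_j},\qquad H_0=\sum_j\varpi_j^2\sigma_j(0)^2\frac{e_je_{j+1}}{p_{j+1}}.
$$

Each period mean is generally estimated less precisely than under working independence. In return, the errors within an arm cannot reinforce one another across periods.

### 4.2 Sharpness

**Theorem 3.** *(a) Let $\varpi_j=1/J$, $\sigma_j(z)=1$ and $e_j=j^2/(J+1)^2$, with $I$ any multiple of $(J+1)^2$. As $J\to\infty$, $V/R\to4$ and $\widehat\tau_{\rm NS}$ is asymptotically minimax.*

*(b) There are a fixed $J$, rational proportions $e_j$ and arm-specific bounds such that, with $\varpi_j=1/J$, $V>4.23R$ for every compatible $I$.*

Part (a) shows that the constant in Theorem 2(a) cannot be lowered, even when the three estimands coincide. The example also applies to ANCOVA I–IV with covariates satisfying $\widetilde X_{ij}=0$, since the residuals are then unchanged. Part (b) shows that the equality of the two bounds cannot be dropped.

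### 4.3 Balanced rollouts

**Theorem 4.** *Let $e_j=j/(J+1)$, $\varpi_j=1/J$ and $\sigma_j(z)=1$. Then*

$$
V=2\left(\frac{J+1}{J}\right)^2\sum_{k=1}^J\left\{\frac1{k^2}-\frac1{(J+1)k}\right\},
$$

*which tends to $\pi^2/3$ as $J\to\infty$. With $S_J=\sum_{k=1}^J\{k(k+1)(2k+1)/6\}^{1/2}$, for every $J$,*

$$
\Lambda\ge\frac{24S_J^2}{J^3(J+1)(J+2)}\ge\frac{32}{25}\cdot\frac{J+2}{J},\qquad
\sup_{\mathcal P}I\operatorname{var}(\widehat\tau_{\rm NS})\le\frac43\cdot\frac{J+2}{J}.\tag{2}
$$

*Hence $R/\sup_{\mathcal P}I\operatorname{var}(\widehat\tau_{\rm NS})\ge24/25-o(1)$ as $I\to\infty$, uniformly in $J$.*

Table 1 evaluates these formulas. With five rollout periods, the nearest-sequence estimator lowers the worst-case variance by at least 40%. Asymptotically, no estimator lowers it by more than 43%.

**Table 1.** Normalized worst-case risks under a balanced rollout, rounded. The lower bound is the expression in (2) involving $S_J$.

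| $J$ | Working independence, $V$ | Upper bound for $\widehat\tau_{\rm NS}$ | Asymptotic lower bound for all estimators |
|---|---|---|---|
| 1 | 4.000 | 4.000 | 4.000 |
| 2 | 3.375 | 2.667 | 2.618 |
| 3 | 3.210 | 2.222 | 2.164 |
| 5 | 3.119 | 1.867 | 1.805 |
| 10 | 3.106 | 1.600 | 1.540 |
| $\infty$ | 3.290 | 1.333 | 1.280 |

## 5 Discussion

When only the residual variances are bounded, and the bounds agree between arms, the largest possible asymptotic improvement on working independence is exactly a factor of 4 in worst-case variance. Under a balanced rollout with equal weights and a common bound, nearly all of the available improvement is obtained without estimating any correlation.

Several limitations remain. First, the results compare maximum risks. At a particular population, methods that learn the correlation may gain much more than a factor of 4. The nearest-sequence estimator can also be much less precise than working independence, for example when there are many uncorrelated periods. Second, the least favorable populations are Gaussian. Known bounds on the range of the outcomes may permit further gains. Third, we have not determined the best constant for unequal bounds, which lies in $(4.23,\,2+2\sqrt2]$, or closed the 4% gap in Theorem 4. Finally, we exclude duration effects and rules that adapt the number of clusters treated at each step.

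## Appendix A. Proofs of Propositions 1 and 2

For functions on the sequences, write $\langle g,h\rangle=\sum_ap_ag(a)h(a)$. Suppose $\langle g,1\rangle=\langle h,1\rangle=0$. Under Assumption 2, $\mathbb E\,g(A_i)h(A_{i'})$ equals $\langle g,h\rangle$ if $i=i'$ and $-\langle g,h\rangle/(I-1)$ otherwise. So for vectors $x$ and $y$ that sum to zero,

$$
\operatorname{cov}\left\{\frac1I\sum_ig(A_i)x_i,\ \frac1I\sum_ih(A_i)y_i\right\}=\frac{\langle g,h\rangle}{I}\cdot\frac{\sum_ix_iy_i}{I-1}.\tag{3}
$$

**Proof of Proposition 1.** The functions $\mathbb I\{a\le j\}-e_j$ have inner products $\min(e_j,e_l)-e_je_l\ge0$. On $\mathcal P$, the vector with entries $\varpi_j\{U_{ij}(1)/e_j+U_{ij}(0)/(1-e_j)\}$ has standard deviation at most $q_j$. Equation (3) and the Cauchy–Schwarz inequality give $I\operatorname{var}(L)\le V$.

For equality, take $Y_{ijk}(z)=\sigma_j(z)x_i/r_{ij}$, with $\sum_ix_i=0$ and $\sum_ix_i^2=I-1$. For ANCOVA, also require $\sum_ix_i\widetilde X_{ij}=0$ for every $j$, which is possible when $I>dJ+1$. All period means and slopes then vanish. Thus $U_{ij}(z)=\sigma_j(z)x_i$ and $I\operatorname{var}(L)=V$. ∎

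**Proof of Proposition 2.** Define the Helmert contrasts

$$
h_{j1}(a)=\frac{1-e_j}{p_j}\mathbb I\{a=j\}-\mathbb I\{a>j\},\qquad h_{j0}(a)=\frac{e_j}{p_{j+1}}\mathbb I\{a=j+1\}-\mathbb I\{a\le j\}.
$$

They have mean zero, and

$$
\widehat\mu_j(z)-\overline Y_j(z)=\frac1I\sum_ih_{jz}(A_i)U_{ij}(z).
$$

This proves unbiasedness. For $j<l$, $h_{j1}$ is constant on the support of $h_{l1}$, and $h_{l0}$ is constant on the support of $h_{j0}$. Each family is therefore orthogonal. The squared norms are

$$
\|h_{j1}\|^2=\frac{(1-e_j)(1-e_{j-1})}{p_j},\qquad\|h_{j0}\|^2=\frac{e_je_{j+1}}{p_{j+1}}.\tag{4}
$$

By (3), the estimates within an arm are uncorrelated and $I\operatorname{var}\{\sum_j\varpi_j\widehat\mu_j(z)\}\le H_z$. The triangle inequality in $L^2$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

We use the classical method of a least favorable one-dimensional submodel (Stein, 1956), with a Gaussian prior on the finite population.

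**Step 1: the prior.** Fix $\eta\in(0,1)$. For each $I$, choose $\rho$ with $B(\rho)=1$ and $D(\rho)^2\ge(1-\eta)\Lambda$. Define

$$
g_{j1}(u)=\frac{(1-u)\mathbb I\{u\ge e_j\}}{\sqrt{P(e_j)}},\qquad g_{j0}(u)=\frac{u\,\mathbb I\{u\le e_j\}}{\sqrt{Q(e_j)}},
$$

taking a function to be zero if its denominator vanishes. Each has norm zero or one in $L^2(\rho)$.

Let $\xi_1,\ldots,\xi_I$ be independent centered Gaussian processes indexed by $L^2(\rho)$, with $\operatorname{cov}\{\xi_i(f),\xi_i(g)\}=\int fg\,d\rho$. Independently, let $\theta\sim\mathcal N\{0,1/(\eta I)\}$. Put

$$
\begin{aligned}
T_{ij}(1)&=(1-\eta)\sigma_j(1)\left\{\xi_i(g_{j1})+\theta\sqrt{P(e_j)}\right\},\\
T_{ij}(0)&=(1-\eta)\sigma_j(0)\left\{\xi_i(g_{j0})-\theta\sqrt{Q(e_j)}\right\},
\end{aligned}
$$

and set $Y_{ijk}(z)=T_{ij}(z)/r_{ij}$. Hold the covariates and the pre- and post-rollout outcomes fixed. Then

$$
\tau=\frac1I\sum_{i,j}\varpi_j\{T_{ij}(1)-T_{ij}(0)\}.
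$$

**Step 2: the population lies in $\mathcal P$ with probability tending to one.** In Regime A, centering removes $\theta$. Each residual variance is either zero or distributed as $(1-\eta)^2\sigma_j(z)^2\chi^2_{I-1}/(I-1)$. It exceeds its bound with probability at most $\exp\{-c_\eta(I-1)\}$, where $c_\eta>0$ depends only on $\eta$. There are $2J<2I$ constraints, so a union bound suffices.

In Regime B, (1) shows that $P(e_j)$ and $Q(e_j)$ are bounded. Hence $\overline Y_j(z)=I^{-1}\sum_iT_{ij}(z)$ and $I^{-1}\sum_i\widetilde X_{ij}'T_{ij}(z)$ are $O_p(I^{-1/2})$. The normal equation for each slope has a convex combination of the $C_j$ as its matrix. Its right side is the same combination of the latter vectors. All slopes are therefore $O_p(I^{-1/2})$, and

$$
\max_i\left|U_{ij}(z)-(1-\eta)\sigma_j(z)\xi_i(g_{jz})\right|=o_p(1).
$$

The law of large numbers gives the claim.

**Step 3: the conditional variance of $\tau$.** Fix an assignment with the prescribed counts. Relabel the clusters so that $Z_{ij}=1$ exactly when $i\le I_j$. Let $O$ be the vector of the $T_{ij}(Z_{ij})$, which determines all observed outcomes. Define

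$$
f_i(u)=\min\{1,\max(0,Iu-i+1)\}-u.
$$

The numbers $f_i(u)+u$ lie in $[0,1]$ and sum to $Iu$. Consequently,

$$
\sum_if_i(u)=0,\qquad\sum_if_i(u)^2\le Iu(1-u).\tag{5}
$$

In particular $f_i\in L^2(\rho)$. If $Z_{ij}=1$, then $f_i(u)=1-u$ for $u\ge e_j$, so $\int f_ig_{j1}\,d\rho=\sqrt{P(e_j)}$. If $Z_{ij}=0$, then $f_i(u)=-u$ for $u\le e_j$, so $\int f_ig_{j0}\,d\rho=-\sqrt{Q(e_j)}$.

Now let

$$
W=\eta I\theta-\sum_i\xi_i(f_i).
$$

Since $\operatorname{cov}(W,\theta)=1$, the preceding identities show that $W$ is uncorrelated with every coordinate of $O$. By (5),

$$
\operatorname{var}(W)\le(1+\eta)I,\qquad\operatorname{cov}(W,\tau)=(1-\eta)D(\rho).
$$

The vector $(\tau,W,O)$ is Gaussian. Thus $W$ is independent of $O$, and $\tau$ is conditionally normal given $O$, with nonrandom variance. Applying the Cauchy–Schwarz inequality to $W$ and $\tau-\mathbb E(\tau\mid O)$ gives

$$
\operatorname{var}(\tau\mid O)\ge\frac{\operatorname{cov}(W,\tau)^2}{\operatorname{var}(W)}\ge\frac{\kappa_\eta^2\Lambda}{I},\qquad\kappa_\eta^2=\frac{(1-\eta)^3}{1+\eta}.\tag{6}
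$$

Under a sequential rule, the probability of this assignment given the population depends on the population only through $O$. It cancels in Bayes' formula. The posterior law of $\tau$ given all the data is therefore normal with variance satisfying (6), whichever assignment occurs.

**Step 4: the risk.** Among intervals of a given length, a normal distribution gives the most mass to the one centered at its mean. Hence, for $\ell_M=\min(\ell,M)$, every estimator has Bayes risk at least $\mathbb E\,\ell_M(\kappa_\eta|\zeta|)$. By Step 2, populations outside $\mathcal P$ contribute $o(1)$ to this risk. The limit inferior in the theorem is thus at least $\mathbb E\,\ell_M(\kappa_\eta|\zeta|)$. Let $\eta\downarrow0$, noting that $\ell_M$ has only countably many discontinuities, and then let $M\to\infty$. ∎

## Appendix C. Proof of Theorem 2

The following lemma is the two-sided inequality. Its proof uses the Riccati method, a standard tool for Hardy inequalities (Hardy, Littlewood and Pólya, 1952; Beesack, 1961). The additional requirement here is that one measure must control both sides.

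**Lemma 1.** *Let $F\ge0$ be continuous, piecewise linear and not identically zero on $[0,1]$, with $F(0)=F(1)=0$. Put $E=\int_0^1F'(t)^2dt$.*

*(a) There is a measure $\rho$ with $B(\rho)=4E$ such that, for all $t\in(0,1)$,*

$$
\sqrt{P(t)}+\sqrt{Q(t)}\ge\frac{F(t)}{t}+\frac{F(t)}{1-t}.
$$

*(b) There is a measure $\rho$ with $B(\rho)=(2+2\sqrt2)E$ such that $\sqrt{P(t)}\ge F(t)/t$ and $\sqrt{Q(t)}\ge F(t)/(1-t)$ for all $t\in(0,1)$.*

**Proof.** Put $s=\log\{t/(1-t)\}$ and $x(s)=F(t)/\sqrt{t(1-t)}$. The function $x$ is continuous and piecewise smooth, and $x$ and $x'$ are $O(e^{-|s|/2})$. Let $b(s)=1/2-t$, so that $b^2-b'=1/4$. A change of variables and an integration by parts give

$$
E=\int(x'+bx)^2ds=\int\left(x'^2+\frac{x^2}4\right)ds.\tag{7}
$$

Let $\nu$ be the measure $u(1-u)\rho(du)$ transferred to the $s$ scale. Specifying $\nu$ specifies $\rho$, and

$$
B(\rho)=\nu(\mathbb R),\qquad P(t)=\int_{[s,\infty)}e^{-v}\nu(dv),\qquad Q(t)=\int_{(-\infty,s]}e^{v}\nu(dv).
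$$

Let $c$ be an odd, nondecreasing function with $|c|\le1$, smooth except possibly for a jump at zero. Take

$$
\nu=(x^2+4x'^2)\,ds+d(cx^2)=(x^2+2cxx'+4x'^2)\,ds+x^2\,dc.
$$

The second expression shows that $\nu\ge0$. The first, with (7), shows that $\nu(\mathbb R)=4E$.

Suppose a bounded function $\alpha\ge0$, smooth except possibly for a jump at zero, satisfies

$$
\frac{(c+\alpha)^2}{4}\le1+c'-\alpha+\alpha'\quad(s\ne0),\qquad \alpha(0-)-\alpha(0+)\le c(0+)-c(0-).\tag{8}
$$

Away from zero, the measure $e^{-s}\nu+d(\alpha x^2e^{-s})$ has density

$$
e^{-s}\left\{4x'^2+2(c+\alpha)xx'+(1+c'-\alpha+\alpha')x^2\right\}.
$$

This is nonnegative by the first condition in (8). The atom at zero is nonnegative by the second. Integrating over $[s,\infty)$ gives $P(t)\ge\alpha(s-)x(s)^2e^{-s}$.

Since $c$ is odd, reflecting $x$ about zero reflects $\nu$, so the same argument bounds $Q$. Taking $\alpha$ left-continuous, we obtain

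$$
\sqrt{P(t)}\ge\sqrt{\alpha(s)}\,\frac{F(t)}{t},\qquad\sqrt{Q(t)}\ge\sqrt{\alpha(-s)}\,\frac{F(t)}{1-t}.\tag{9}
$$

For (b), take $c=0$ and $\alpha=2\sqrt2-2$. Then $\alpha^2/4=1-\alpha$, so (8) holds. Dividing $\rho$ by $\alpha$ proves the claim, because $4/\alpha=2+2\sqrt2$.

For (a), take

$$
(c,\alpha)=\begin{cases}\left(-1+e^s/3,\ (1+e^s/3)^2\right),&s<0,\\[2pt] \left(1-e^{-s}/3,\ 4/9\right),&s>0.\end{cases}
$$

We check (8) in three parts.

- At zero, both sides of the jump condition equal $4/3$.
- For $s<0$, put $G=e^s<1$. The left side is $(G+G^2/9)^2/4\le25G^2/81\le G/3$. The right side is $G/3+G^2/9$.
- For $s>0$, the left side is at most $169/324$. The right side is at least $5/9=180/324$.

For $t<1/2$, (9) now gives

$$
\sqrt{P(t)}+\sqrt{Q(t)}\ge\left\{1+\frac{t}{3(1-t)}\right\}\frac{F(t)}t+\frac23\,\frac{F(t)}{1-t}=\frac{F(t)}t+\frac{F(t)}{1-t}.
$$

The case $t>1/2$ is symmetric. At $t=1/2$, use $\alpha(0)=16/9>1$. ∎

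**Proof of Theorem 2.** Apply Lemma 1 to $F(t)=\sum_jq_j\{\min(t,e_j)-te_j\}$. Since $F'(t)=\sum_jq_j(\mathbb I\{t<e_j\}-e_j)$,

$$
E=V=\sum_jq_jF(e_j)=\sum_j\varpi_j\left\{\sigma_j(1)\frac{F(e_j)}{e_j}+\sigma_j(0)\frac{F(e_j)}{1-e_j}\right\}.
$$

If $\sigma_j(1)=\sigma_j(0)$ for all $j$, the measure in Lemma 1(a) has $D(\rho)\ge V$ and $B(\rho)=4V$. Hence $\Lambda\ge V/4$. For arbitrary bounds, the measure in Lemma 1(b) has $D(\rho)\ge V$ and $B(\rho)=(2+2\sqrt2)V$. The statements about $R$ follow from Theorem 1. ∎

For Remark 1, the Cauchy–Schwarz inequality gives

$$
\sigma=\sum_jq_je_j(1-e_j)=\int_0^1F'(t)(1-2t)\,dt\le\sqrt{V/3}.
$$

## Appendix D. Proofs of Theorems 3 and 4

Write $n=J+1$.

**Proof of Theorem 3(a).** Here $p_j=(2j-1)/n^2$, so

$$
H_1\le\frac{n^2}{J^2}\sum_{j=1}^J\frac1{2j-1}=\frac12\log J+O(1),\qquad H_0=\frac1{J^2}\sum_{j=1}^J\frac{j^2(j+1)^2}{n^2(2j+1)}=O(1).
$$

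Since $q_j\ge1/(Je_j)$,

$$
V\ge\frac1{J^2}\sum_{j,l}\left\{\frac1{\max(e_j,e_l)}-1\right\}=\frac{n^2}{J^2}\sum_{j=1}^J\frac{2j-1}{j^2}-1=2\log J+O(1).
$$

By Proposition 2, the normalized maximum risk of $\widehat\tau_{\rm NS}$ is at most $\{1/4+o(1)\}V$. Theorem 2(a), in Regime A, gives $R\ge\{1/4-o(1)\}V$. ∎

**Proof of Theorem 3(b).** Relabel the periods as $j=-M,\ldots,M$ and the sequences as $a=-M,\ldots,M+1$. Set the odds $G_j=e_j/(1-e_j)$ equal to $\exp(j\delta)$, so that the central period has $e_0=1/2$. Let $\sigma_j(0)=0$ for $j\ge0$ and $\sigma_j(1)=0$ for $j<0$. The corresponding period means are then observed without error.

Estimate the remaining means by $\widehat\mu_j(1)$ for $j>0$, by $\widehat\mu_j(0)$ for $j<0$, and by the ordinary treated mean for $j=0$. The contrasts $h_{j1}$ with $j>0$ are supported on $a>0$. The contrasts $h_{j0}$ with $j<0$ are supported on $a\le0$. The central contrast $\mathbb I\{a\le0\}/e_0-1$ is constant on each of these sets. All these contrasts are therefore orthogonal.

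Put $\psi=1-\exp(-\delta)$ and $\phi_j=q_j\sqrt{e_j(1-e_j)}$. By (4), $\|h_{j1}\|^2=1/(\psi G_j)$ for $j>0$ and $\|h_{j0}\|^2=G_j/\psi$ for $j<0$. The central contrast has norm one. Equation (3) and the definition of $V$ give

$$
R\le K:=\phi_0^2+\frac1\psi\sum_{j\ne0}\phi_j^2,\qquad V=\sum_{j,l}\phi_j\phi_l\exp(-\delta|j-l|/2).
$$

Choose the nonzero bounds so that $\phi_0=1$ and $\phi_j=\psi\exp(-\delta|j|/8)$ for $j\ne0$. Let $M\to\infty$ and then $\delta\to0$. The Riemann sums converge, giving $K\to1+\int e^{-|s|/4}ds=9$ and

$$
V\to1+2\int e^{-5|s|/8}ds+\iint e^{-|s|/8-|v|/8-|s-v|/2}\,ds\,dv=1+6.4+30.72=38.12.
$$

Since $38.12/9>4.23$, some finite $M$ and positive $\delta$ give $V>4.23K$. Both $V$ and the maximum variance of this estimator are continuous in the $e_j$. The strict inequality therefore persists for nearby rational proportions. ∎

**Proof of Theorem 4.** For $j\le l$, the $(j,l)$ term of $V$ is $(n/J)^2/\{(n-j)l\}$. The diagonal terms involve

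$$
\sum_{j=1}^J\frac1{j(n-j)}=\frac2n\sum_{k=1}^J\frac1k.
$$

For the terms with $j\le l$, substitute $k=n-j$ and use

$$
\sum_{1\le k,l\le J,\ k+l>J}\frac1{kl}=\sum_{k=1}^J\frac1{k^2}.
$$

This identity follows by induction: passing from $J-1$ to $J$ changes the left side by

$$
\frac2J\sum_{k\le J}\frac1k-\frac1{J^2}-\frac2J\sum_{k<J}\frac1k=\frac1{J^2}.
$$

Doubling the sum over $j\le l$ and subtracting the diagonal gives the formula for $V$.

Next,

$$
H_1=H_0=\frac1{J^2n}\sum_{j=1}^Jj(j+1)=\frac{J+2}{3J},
$$

so Proposition 2 gives the upper bound in (2).

For the lower bound, let $\rho$ put unit mass at each of $e_1,\ldots,e_J$. Then $B(\rho)=J(J+2)/(6n)$ and

$$
Q(e_j)=P(e_{n-j})=\frac{j(j+1)(2j+1)}{6n^2}.
$$

Thus $D(\rho)=2S_J/(Jn)$, which gives the first inequality in (2).

For the second, put $m=k+1/2\ge3/2$. Squaring verifies that

$$
\sqrt3\left\{\frac{k(k+1)(2k+1)}6\right\}^{1/2}=\left(m^3-\frac m4\right)^{1/2}\ge m^{3/2}-0.13\,m^{-1/2}.
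$$

The midpoint error bound gives

$$
\int_k^{k+1}y^{3/2}dy\le m^{3/2}+\frac{k^{-1/2}}{32}\le m^{3/2}+0.04\,m^{-1/2},
$$

and convexity gives $\int_k^{k+1}y^{-1/2}dy\ge m^{-1/2}$. Summing over $k$,

$$
\sqrt3\,S_J\ge\int_1^n\left(y^{3/2}-\frac15y^{-1/2}\right)dy=\frac25\sqrt n\,J(J+2).
$$

Substitution proves the second inequality in (2). The efficiency statement follows from Theorem 1, because Regime A allows any sequence of values of $J$. ∎

**Remark 2.** In the setting of Theorem 4, suppose that every treated residual vector is uncorrelated with every control residual vector. Then (3) gives $I\operatorname{var}(\widehat\tau_{\rm NS})\le H_1+H_0\to2/3$, whereas $V/4\to\pi^2/12>2/3$. Populations with uncorrelated arms therefore cannot establish Theorem 2(a). Given $\theta$, the prior in Appendix B correlates $T_{ij}(1)$ with $T_{il}(0)$ only when $j\le l$. These are exactly the pairs that a one-way rollout never reveals together.
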